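# Brave Induction by Erasing Negative Clauses: a short soundness proof

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the soundness theorem of Sakama and Inoue for BRAIN, their procedure for brave induction in full clausal theories. We observe that each output of BRAIN is a solution of explanatory induction from which some negative clauses have been erased, and that such erasure always leaves a solution of brave induction. The proof covers both outputs and allows function symbols. We then examine the companion results. For answer set programs the soundness statement fails in general. We prove it for the conjunctive output when the observed predicates are absent from the background knowledge and each is observed with one sign. For propositional theories and programs, we derive the complexity of brave induction directly and correct that of verifying a cautious solution.

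**Keywords** brave induction · explanatory induction · minimal models · inductive logic programming

## 1 Introduction

### 1.1 Explanatory Induction and Brave Induction

An induction problem asks for a hypothesis $H$ that accounts for an observation $O$ under background knowledge $B$. *Explanatory induction* requires $B\wedge H$ to be consistent and to entail $O$. *Brave induction* (Sakama and Inoue 2008, 2009) requires only that $O$ hold in one minimal model of $B\wedge H$.

*Example 1.1* Let

$$B:\quad o\vee p\leftarrow s,\qquad o\vee q\leftarrow s,$$

and let $O=\{o\}$ and $H=\{s\}$. The minimal models of $B\wedge H$ are $\{s,o\}$ and $\{s,p,q\}$, so $H$ is a brave solution but not an explanatory one. It becomes explanatory when the negative clause $\leftarrow p\wedge q$ is added.

The main theorem of Sakama and Inoue (2009), Theorem 2.8, states that every hypothesis returned by their procedure BRAIN is a brave solution.[^1] We prove it by showing that every output follows the pattern of Example 1.1. The only outside result used is Zorn's lemma.

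[^1]: Statement numbers refer to the manuscript version of that paper, as do the corrections in Sections 3 and 4.

### 1.2 Outline of the Paper

Section 2 contains the whole proof of the main theorem. Sections 3 and 4, which the proof does not need, treat answer set programs and computational complexity. Section 5 compares the proof with earlier work, and Section 6 concludes.

## 2 Brave Induction

### 2.1 Logical Framework

A *theory* is a finite set, or conjunction, of universally quantified clauses

$$A_1\vee\cdots\vee A_m\leftarrow A_{m+1}\wedge\cdots\wedge A_n ,$$

where the $A_i$ are atoms. A clause is *negative* if $m=0$. A *model* of a theory is a subset of the Herbrand base, which may be infinite, satisfying all ground instances of its clauses. Consistency and entailment refer to these models, and minimality refers to set inclusion. A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$, where clauses are read as sets of literals. Subsumption is transitive and implies entailment.

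**Definition 2.1 (solutions)** Given theories $B$ and $O$, a theory $H$ is

- an *explanatory solution* if $B\wedge H$ is consistent and entails $O$;
- a *brave solution* if some minimal model of $B\wedge H$ satisfies $O$;
- a *cautious solution* if $B\wedge H$ is consistent and all its minimal models satisfy $O$.

**Proposition 2.1** *(erasing negative clauses) Let $K$ be a theory and $N$ a theory of negative clauses. If $K\wedge N$ is an explanatory solution, then $K$ is a brave solution.*

*Proof* The theory $T=B\wedge K\wedge N$ has a model. The intersection of a nonempty chain of models of $T$ is again a model, because on the finitely many atoms of any ground clause it agrees with some member of the chain. By Zorn's lemma $T$ has a minimal model $M$, and $M$ satisfies $O$. Every subset of $M$ satisfies $N$, so a model of $B\wedge K$ contained in $M$ is a model of $T$ and equals $M$. Thus $M$ is a minimal model of $B\wedge K$. □

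### 2.2 Computation

BRAIN takes a theory $B$ and a finite set $O$ of ground atoms, and proceeds as follows.

**Step 1: Ground hypotheses.** Take a conjunction of prime (subset-minimal) ground clauses entailed by $B\wedge\neg O$, and convert it to an irredundant disjunctive normal form. This gives conjunctions $d_1,\dots,d_l$ of ground literals with

$$B\wedge\neg O\models d_1\vee\cdots\vee d_l. \tag{1}$$

Let $H$ consist of the clauses $\neg d_i$ for which $d_i$ contains a negative literal. Let $F$ be the disjunction of the other $d_i$, or *false* if there are none.

**Step 2: Generalization.** Cover $H$ by groups of clauses whose heads share a predicate. Replace each group by its least generalization (Plotkin 1970), a clause that subsumes every member of the group.

**Step 3: Weak form.** Form also the disjunction of the generalized clauses.

**Step 4: Optimization.** Delete from the generalized clauses the body atoms that share no term with another atom of the clause, and drop clauses subsumed by another remaining clause. These reductions are subject to a consistency check against $B$. Let $H^\wedge$ be the conjunction and $H^\vee$ the disjunction of the resulting clauses.

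- Return $H^\wedge$ if $B\wedge H^\wedge\wedge\neg F$ is consistent.
- Return $H^\vee$ if, for some disjunction $F'$ of ground atoms, $B\wedge H^\vee\wedge\neg F'$ is consistent and $B\wedge H^\vee\wedge\neg F'\wedge\neg O$ is inconsistent.

**Theorem 2.2** *(soundness) Every hypothesis $H^\wedge$ or $H^\vee$ returned by* BRAIN *is a brave solution.*

*Proof* Both $\neg F$ and $\neg F'$ are conjunctions of negative clauses. By Proposition 2.1, it suffices that $H^\wedge\wedge\neg F$, respectively $H^\vee\wedge\neg F'$, be an explanatory solution. For $H^\vee$ this is exactly the test of Step 4.

For $H^\wedge$ the test gives consistency. Each $\neg d_i$ is a clause of $\neg F$ or is subsumed by a clause of $H^\wedge$, since Steps 2 and 4 give up a clause only for one that subsumes it. So every model of $B\wedge H^\wedge\wedge\neg F$ falsifies all the $d_i$, and satisfies $O$ by (1). □

*Example 2.1* In Example 1.1, the clauses $p\vee\neg s$ and $q\vee\neg s$ are prime consequences of $B\wedge\neg O$. Their conjunction has the normal form $\neg s\vee(p\wedge q)$. Hence $F=p\wedge q$, BRAIN returns $H^\wedge=\{s\}$, and the erased clause is $\leftarrow p\wedge q$.

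The existence of minimal models cannot be bypassed, because the theorem implies it. Let $B$ be any consistent theory, and let $O=\{o\}$ for a new atom $o$. Starting from the prime clause $\neg o$, BRAIN returns $\{o\}$. The theorem then gives a minimal model of $B\wedge o$, and removing $o$ leaves a minimal model of $B$. When the Herbrand base is finite, one can take a model with the fewest atoms instead of using Zorn's lemma.

## 3 Brave Induction in Nonmonotonic Logic Programming

### 3.1 Answer Set Programming

A *program* is a finite set of rules

$$L_1;\cdots;L_k\leftarrow L_{k+1},\dots,L_m,\ not\,L_{m+1},\dots,\ not\,L_n,$$

where the $L_i$ are literals. The body of a ground rule *holds* in a set $S$ of ground literals if $S$ contains $L_{k+1},\dots,L_m$ and none of $L_{m+1},\dots,L_n$. The set $S$ *satisfies* the rule if it contains a head literal whenever the body holds.

The *reduct* $P^S$ consists of the ground instances of $P$ with no $not\,L$ such that $L\in S$, with their NAF-literals $not\,L$ removed. A set $S$ without complementary literals is a *consistent answer set* of $P$ if it is minimal among the sets satisfying $P^S$ (Gelfond and Lifschitz 1991).

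Let $O$ be a set of ground literals. A program $H$ is a *brave solution* if some consistent answer set of $B\cup H$ includes $O$. It is a *cautious solution* if $B\cup H$ has a consistent answer set and all such sets include $O$.

### 3.2 Brave Induction in ASP

The procedure $\mathrm{BRAIN}^{not}$ selects a consistent answer set $S$ of $B$ and builds, for each $L\in O$, a ground rule with head $L$. The body draws on the literals connected to $L$ through shared constants. It contains those in $S$, and the default negations of those outside $S$ that occur in the ground instantiation of $B$ and whose predicates are not in $O$. The rules are generalized and reduced as before, with $p$ and $\neg p$ treated as different predicates. The resulting program $H^\wedge$ is returned if $B\cup H^\wedge$ has a consistent answer set.

Theorem 3.9 of Sakama and Inoue (2009) asserts that all outputs are brave solutions. This fails even under the assumption of their Lemma 3.7 that no predicate of $O$ occurs in $B$.

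*Example 3.1* Let $O=\{t(a),t(b),\neg t(c)\}$ and

$$B:\quad s(u)\leftarrow not\,m(u),\qquad m(u)\leftarrow not\,s(u)\qquad (u=a,b,c).$$

From $S=\{s(a),s(b),s(c)\}$ the procedure obtains

$$H^\wedge:\quad t(x)\leftarrow s(x),\,not\,m(x),\qquad \neg t(c)\leftarrow s(c),\,not\,m(c).$$

This is returned, since $\{m(a),m(b),m(c)\}$ is an answer set of $B\cup H^\wedge$. However, the only rule deriving $\neg t(c)$ has the same body as a rule deriving $t(c)$. So no consistent answer set includes $O$.

One further assumption restores the result for $H^\wedge$. We make no claim about the second output of $\mathrm{BRAIN}^{not}$, a cardinality constraint rule.

**Proposition 3.1** *(restricted soundness) Suppose that no predicate of $O$ occurs in $B$, and that none occurs in $O$ with both signs. Then $H^\wedge$ is a brave solution.*

*Proof* Each rule of $H^\wedge$ has one head literal, whose predicate and sign come from $O$, and a body using only predicates of $B$. Let $V$ be the set of heads of the ground instances of $H^\wedge$ whose bodies hold in $S$. Each rule originally built has a body holding in $S$ and is subsumed by a rule of $H^\wedge$, so $O\subseteq V$.

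By the two assumptions, $U=S\cup V$ has no complementary literals, and each body holds in $U$ exactly when it holds in $S$. Hence $U$ satisfies $(B\cup H^\wedge)^U$. If $U'\subseteq U$ also satisfies this reduct, then $U'\cap S$ satisfies $B^S$. This forces $S\subseteq U'$ and then $V\subseteq U'$. So $U$ is an answer set. □

## 4 Computational Complexity

In this section all inputs are finite and propositional. *Existence* asks whether $B$ and $O$ have a solution, and *verification* asks whether a given $H$ is one. We consider clausal theories (CT) and programs (ASP). A theory can be read as a program, and its consistent answer sets are then its minimal models. So the reductions below for Theorem 4.2 serve both settings.

We use two standard facts. Satisfiability of CNF formulas is NP-complete (Cook 1971). Truth of $\Phi=\exists X\forall Y\neg\varphi$, with $\varphi$ a CNF formula over $X\cup Y$, is $\Sigma_2^P$-complete (Stockmeyer 1976; Wrathall 1976).

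The class $D_k^P$ consists of the intersections of a $\Sigma_k^P$ language with a $\Pi_k^P$ language; $D_1^P$ is the class DP of Papadimitriou and Yannakakis (1984). Given two instances of a $\Sigma_k^P$-complete problem, deciding that the first is positive and the second negative is $D_k^P$-complete, directly from this definition.

Following Eiter and Gottlob (1993), take new atoms $w$ and $x'$ for $x\in X$, and put

$$T_\Phi=\{x\vee x'\mid x\in X\}\cup\{y\leftarrow w\mid y\in Y\}\cup\{C\vee w\mid C\in\varphi\}.$$

**Lemma 4.1** *$T_\Phi$ is consistent, and it has a minimal model containing $w$ iff $\Phi$ is true.*

*Proof* For $A\subseteq X$, put $\hat A=A\cup\{x'\mid x\in X\setminus A\}$ and $M_A=\hat A\cup Y\cup\{w\}$. Each $M_A$ is a model, and every model containing $w$ includes some $M_A$. A model properly inside $M_A$ must include $\hat A$ and omit $w$, so it is $\hat A\cup Z$ with $Z\subseteq Y$. Such a set is a model iff $A\cup Z$ satisfies $\varphi$. Hence $M_A$ is minimal iff no $Z\subseteq Y$ makes $A\cup Z$ satisfy $\varphi$. □

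**Theorem 4.2** *In both CT and ASP:*

1. *Existence is NP-complete for brave and for cautious solutions.*
2. *Verification of brave solutions is $\Sigma_2^P$-complete.*

*Proof* (1) A solution of either kind exists iff some set $S$ satisfies $B$ and $O$. Here $S$ is a set of atoms in CT, and a set of literals without complementary pairs in ASP. For necessity, take a minimal model or answer set witnessing the solution. For sufficiency, let $H$ be the set $S$ of facts. In CT, $S$ is the least model of $B\wedge H$. In ASP, $S$ is an answer set of $B\cup H$, and every answer set includes $S\supseteq O$. The condition is in NP, and it is the satisfiability of $B$ when $B$ is a CNF formula and $O$ a new atom.

(2) Guess $S$ and check that it satisfies $O$ and $B\wedge H$. In ASP, use the reduct and check also that $S$ has no complementary pair. One NP query tests minimality. For hardness, apply Lemma 4.1 with $B=T_\Phi$, $H=\emptyset$ and $O=\{w\}$. □

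**Theorem 4.3** *Verification of cautious solutions is*

1. *$D_1^P$-complete in CT when $O$ consists of clauses with empty bodies;*
2. *$\Pi_2^P$-complete in CT for arbitrary $O$;*
3. *$D_2^P$-complete in ASP.*

*Proof* Two conditions must be checked. Consistency is in NP for CT and in $\Sigma_2^P$ for ASP. The absence of a minimal model or consistent answer set violating $O$ is in $\Pi_2^P$, by guessing as above. In case (1), $O$ is preserved under supersets, so the second condition is $B\wedge H\models O$, which is in coNP. This gives the upper bounds. For the lower bounds, put $H=\emptyset$.

(1) For CNF formulas $\varphi,\psi$ on disjoint atoms and a new atom $w$, let $B=\varphi\cup\{C\vee w\mid C\in\psi\}$ and $O=\{w\}$. Then $H$ is a solution iff $\varphi$ is satisfiable and $\psi$ is not.

(2) Let $B=T_\Phi$ and $O=\{\leftarrow w\}$. Then $H$ is a solution iff $\Phi$ is false.

(3) Take $T_\Phi$ and $T_\Psi$ on disjoint atoms, with $u$ playing the role of $w$ in $T_\Psi$. For a new atom $v$, let

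$$B=T_\Phi\cup T_\Psi\cup\{\leftarrow not\,w,\quad v\leftarrow not\,u\},\qquad O=\{v\}.$$

The consistent answer sets are the unions of a minimal model of $T_\Phi$ containing $w$ and a minimal model of $T_\Psi$, with $v$ added exactly when $u$ is absent. So $H$ is a solution iff $\Phi$ is true and $\Psi$ is false. □

Theorem 4.2 recovers the corresponding parts of Theorems 4.1 and 4.3 of Sakama and Inoue (2009). For cautious verification they state coNP-completeness in CT and $\Pi_2^P$-completeness in ASP. Those bounds leave out the consistency requirement in the definition of a solution. With it, they cannot hold unless $\mathrm{NP}=\mathrm{coNP}$ and $\Sigma_2^P=\Pi_2^P$, respectively.

## 5 Discussion

### 5.1 Comparison with the Original Proof

We know of no earlier proof of Theorem 2.2 other than its authors'. It rests on their Proposition 2.7, which characterizes brave solutions by the existence of a disjunction $F$ of ground atoms with $B\wedge H\models O\vee F$ and $B\wedge H\not\models F$. The first relation is carried through the steps of the procedure, and both are checked for each output. The step from minimal models to entailment in that proposition tacitly uses the fact that every model includes a minimal one (see Bossu and Siegel 1985).

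That proof is not long, and the gain here lies in having fewer ingredients.

- No characterization of brave solutions is needed. The tests of Step 4 are read as tests for ordinary explanatory induction.
- The existence of minimal models is proved in place rather than imported.
- Steps 2 and 4 are handled by one subsumption argument. It uses neither the leastness of the generalization nor the rule for choosing which body atoms to delete.
- Step 1 may produce an $F$ that is not a disjunction of atoms, as in Example 2.1. The original proposition needs a small extension for this case, whereas Proposition 2.1 covers it as stated.

### 5.2 Related Work

That negative clauses can remove minimal models but never create them is folklore. Sakama and Inoue (2009, Section 2.2) mention it as their reason for excluding such clauses from hypotheses. Our contribution is to make it carry the soundness proof. Proposition 2.1 is a form of the "if" direction of their Proposition 2.7, which they relate to results of Gelfond *et al.* (1989) and Inoue (2002). The chain argument is standard. Step 1 is inverse entailment (Muggleton 1995; Inoue 2004). Ji (2016) studies a refinement of brave induction that prefers hypotheses with fewer minimal models.

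Proposition 3.1 follows the idea of Lemma 3.7 of Sakama and Inoue, and is a case of splitting a program (Lifschitz and Turner 1994). Lemma 4.1 is a clausal form of the reduction of Eiter and Gottlob (1993; see also 1995), and we claim no novelty for it. Law *et al.* (2018) obtain DP-completeness of cautious verification for programs without disjunction. Theorem 4.3(3) is the analogue one level higher.

## 6 Conclusion

For clausal theories, BRAIN returns explanatory solutions with negative clauses erased, and erasing them keeps every minimal model. This proves its soundness theorem in full. For answer set programs soundness needs further assumptions, and we have proved it only for the conjunctive output under those of Proposition 3.1.
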